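\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\SS}{\mathscr{S}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
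\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[L\'evy processes with an uncertain index of stability]{Concentration and null sets of L\'evy processes with an uncertain index of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distribution of the $\La$-stable L\'evy process of Nendel and R\"ockner, which belongs to the upper envelope of the isotropic stable semigroups on $\R^d$ with indices in a compact set $\La\subset(0,2]$. Let $\al=\min\La<\be=\max\La<d$. We show that the upper probability of a small ball of radius $r$ at a fixed time is of order $r^{d-\be}$, however close $\al$ is to $\be$. For nonzero, nonnegative data with compact support, the envelope decays like $t^{-(d-\be')/\be+o(1)}$, where $\be'=\sup(\La\setminus\{\be\})$, and the rate is exact up to constants if $\be'<\be$. At a fixed time, all Borel sets of Hausdorff dimension below $d-\be$ are null, no Borel set of dimension above $d-\be+\al$ is null, and both thresholds are optimal. The occupation time, in contrast, vanishes precisely on the sets of zero capacity of order $\be-\al$.

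\smallskip
\noindent\emph{Key words:} Semigroup envelope, nonlinear L\'evy process, fractional Laplacian, anomalous exponent, capacity, Hausdorff dimension

\smallskip
\noindent\emph{AMS 2020 Subject Classification:} 60G65; 60G52; 47H20; 31C15
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a quantity is modelled by an isotropic stable L\'evy process, but that the index of stability is only known to lie in a set $\La$ and may change over time. Worst case expectations are then governed by the equation
\begin{equation}\label{hjb}
 \partial_t u=\sup_{\la\in\La}A_\la u,\qquad A_\la:=-(-\Delta)^{\la/2}.
\end{equation}
Nendel and R\"ockner \cite[Example 7.3]{NR} solve \eqref{hjb} by means of the least upper bound $\SS$ of the semigroups $S_\la(t)=e^{tA_\la}$. They call the associated process under a sublinear expectation a \emph{$\La$-stable L\'evy process}. In this paper, we ask what the distribution of this process looks like. Each single model has a smooth and bounded density. How much mass can the $\La$-stable law put on a ball, and which sets does it neglect?

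For uncertain volatility, the first question has a long history. Solutions to homogeneous, uniformly parabolic Bellman equations decay with an anomalous exponent, cf.\ Barenblatt and Sivashinskii \cite{BS} and Armstrong and Trokhimtchouk \cite{AT}. The same phenomenon occurs for controlled random walks, for which we refer to Alexander \cite{Al}, Gurel-Gurevich et al.\ \cite{GPZ}, and Armstrong and Zeitouni \cite{AZ}. There, the exponent solves a nonlinear eigenvalue problem, and it tends to its Gaussian value as the uncertainty disappears, see \cite[(1.10)]{AZ}. Diffusions with singular transition probabilities were found by Fabes and Kenig \cite{FK}. For nonlinear L\'evy processes in general, we refer to Neufeld and Nutz \cite{NN} and Denk et al.\ \cite{DKN}. The nonlinear stable process in \cite[Example 2.7]{NN} has a fixed index and is therefore scale invariant, whereas \eqref{hjb} is not.

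Throughout, $\La\subset(0,2]$ is a compact set with at least two elements, and
\[
 \al:=\min\La,\qquad \be:=\max\La,\qquad \be':=\sup\big(\La\setminus\{\be\}\big),\qquad \ga:=\be-\al.
\]
Our indices are twice those of \cite[Example 7.3]{NR}, and the value $2$ is covered by \cite[Example 7.2]{NR}. The envelope $\SS$ acts on the bounded uniformly continuous functions on $\R^d$. We write $B_r(x)$ for closed balls, $B_r:=B_r(0)$, and $\dim$ for the Hausdorff dimension. Positive constants $c,C$ may change from line to line and may always depend on $d$ and $\La$, and $f\asymp g$ means $cg\le f\le Cg$.

\begin{definition}\
\begin{enumerate}
\item[a)] A \emph{switching process} is a c\`adl\`ag process $X$ with $X_0=0$ of the following kind. There are deterministic times $0=t_0<\dots<t_n<t_{n+1}=\infty$. At time $t_k$, an index $\la_k\in\La$ is chosen as a measurable function of $(X_s)_{s\le t_k}$ with countably many values. Given the past, $X$ then moves until time $t_{k+1}$ as a L\'evy process with generator $A_{\la_k}$.
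\item[b)] For $t>0$, let $\MM_t$ be the weak closure of the set of the laws of $X_t$, and $\OO_t$ the weak closure of the set of the measures $\int_0^t\P(X_s\in\cdot\,)\dd s$, where $X$ runs through all switching processes. For Borel sets $E\subset\R^d$, we put
\[
 Q_t(E):=\sup_{\mu\in\MM_t}\mu(E)\qquad\text{and}\qquad G_t(E):=\sup_{\nu\in\OO_t}\nu(E).
\]
\end{enumerate}
\end{definition}

We call $Q_t$ the \emph{$\La$-stable law} at time $t$. It is determined by the envelope, since $Q_t(K)$ is the infimum of $(\SS(t)u)(0)$ over all $u\ge 1_K$ if $K$ is compact, see \eqref{compact} below. The quantity $G_t(E)$ is the largest expected time spent in $E$ up to time $t$.

Our first result is that the anomalous exponents of \eqref{hjb} can be computed. If $d>\be$, then
\begin{equation}\label{intro1}
 Q_t(B_r)\asymp\big(rt^{-1/\al}\big)^{d-\be}\qquad\text{for }0<r^\al\le t\le1.
\end{equation}
If $d>\be'$ and $\be$ is an isolated point of $\La$, then
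\begin{equation}\label{intro2}
 Q_t(B_r)\asymp\big(rt^{-1/\be}\big)^{d-\be'}\qquad\text{for }1\le r^\be\le t.
\end{equation}
If $\be'=\be<d$, then \eqref{intro2} holds with an arbitrarily small loss in the exponent of the lower bound. For a single index, the power of $r$ would be $d$. Thus, by \eqref{intro1}, any amount of uncertainty costs $\be$ dimensions. Reaching a small ball at a prescribed time is as likely, up to a constant, as it is for the $\be$-stable process ever to hit a ball of this size from unit distance. By \eqref{intro2}, the decay for large times depends on the two \emph{largest} indices.

The second result concerns null sets. If $d>\be$, then, for all $t>0$,
\begin{equation}\label{intro3}
 \inf\{\dim E: Q_t(E)>0\}=d-\be,\qquad \max\{\dim E: Q_t(E)=0\}=d-\be+\al.
\end{equation}
Between these values, the geometry of the set matters. Every Ahlfors regular set of dimension above $d-\be$ is charged, while a certain set of well approximable points, of dimension $d-\be+\al$, is not. For the occupation time, there is no such gap: in every dimension, $G_t(E)=0$ if and only if $E$ has zero Bessel capacity of order $\be-\al$.

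The heuristic reason for \eqref{intro1} is a separation of scales. If a short time $s$ remains, the index $\al$ moves the process by about $s^{1/\al}$, and the index $\be$ moves it by the much larger distance $s^{1/\be}$. On the scales in between, one can wait almost without moving and move almost without spending time. The strategy of being slow near the target and fast away from it is the one used in \cite{GPZ}. Here, the ratio of the two speeds diverges, so that the losses caused by imperfect timing are summable over all scales.

The closest earlier results for jump processes concern occupation times. Bass \cite{Ba} obtained, as a weak limit, a purely discontinuous martingale that spends positive time in a Lebesgue null set. The recent preprint \cite{ABP} adapts this idea in order to disprove estimates of Krylov and Aleksandrov--Bakelman--Pucci type, using one order on a small set and another one on its complement. The singularity of $G_t$ is therefore not a new phenomenon. What we add in this respect is a two-sided capacity estimate, which identifies the sets on which it occurs. We know of no earlier version of the fixed-time results \eqref{intro1}--\eqref{intro3}. We do not determine the small ball rate for $d=\be$ or the decay rate for $d\le\be'$, and we give no exact criterion for $Q_t(E)=0$. If $\be<2$, as in \cite[Example 7.3]{NR}, all our conditions on the dimension hold for $d\ge2$.

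Section \ref{sec:prelim} collects the tools. In Section \ref{sec:cap}, we compare $Q_t$ and $G_t$ with capacities (Theorem \ref{thm:cap}). Section \ref{sec:conc} contains the proof of \eqref{intro1} and \eqref{intro2} (Theorem \ref{thm:conc}), and Section \ref{sec:null} the proof of \eqref{intro3} (Theorem \ref{thm:null}). Examples follow in Section \ref{sec:ex}.

\section{Switching processes and Bessel kernels}\label{sec:prelim}

Let $Y^\la$ be the L\'evy process with generator $A_\la$, let $p^\la_t$ be the density of $Y^\la_t$, and let $h_t:=p^2_t$. The function $p_t^\la(x)=t^{-d/\la}p^\la_1(t^{-1/\la}x)$ is positive and radially decreasing. Hence,
\begin{equation}\label{mono}
 p^\la_t\ge (s/t)^{d/\la}p^\la_s\qquad\text{for }0<s\le t.
\end{equation}
Moreover, for fixed $\la$,
\begin{equation}\label{hk}
 p^\la_t(x)+t|\partial_tp^\la_t(x)|\le Ct\big(t^{1/\la}+|x|\big)^{-d-\la},
\end{equation}
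and $p_t^\la$ is comparable to the right-hand side if $\la<2$. The bounds for $p^\la_t$ are classical, see \cite{BG}. The bound for the derivative follows from them by scaling and the identity $\nabla p^\la_t(x)=-2\pi x\,\tilde p^\la_t(x)$, where $\tilde p^\la_t$ is the kernel in dimension $d+2$ at radius $|x|$. This identity is immediate for $\la=2$ and is preserved by subordination.

The control representation in \cite[Section 6.2]{NR} shows that
\begin{equation}\label{rep}
 \big(\SS(t)u\big)(x)=\sup_X\E\,u(x+X_t),
\end{equation}
where $X$ runs through the switching processes. (There, $\la_k$ depends only on $X_{t_k}$. By successive conditioning, dependence on the whole past does not increase the supremum.) Write $\la(r):=\la_k$ for $t_k\le r<t_{k+1}$. For $v\in {\rm C}_{\rm b}^{1,2}$ and $s\le t$, Dynkin's formula reads
\begin{equation}\label{dynkin}
 \E\,v(t,X_t)=\E\,v(s,X_s)+\E\int_s^t\big(\partial_r+A_{\la(r)}\big)v(r,X_r)\dd r.
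\end{equation}
For $v\in {\rm C}^2_{\rm b}$ and $R\ge1$, we have $\sup_{\la\in\La}\|A_\la v(\cdot/R)\|_\infty\le CR^{-\al}\|v\|_{{\rm C}^2}$. Applying \eqref{dynkin} to a cut-off function, we see that $\MM_t$ and $\OO_t$ are tight and hence compact. For compact $K\subset\R^d$, it follows that
\begin{equation}\label{compact}
 Q_t(K)=\inf_u\big(\SS(t)u\big)(0)\qquad\text{and}\qquad G_t(K)=\inf_u\sup_X\E\int_0^tu(X_s)\dd s,
\end{equation}
where $u$ runs through the Lipschitz functions with $1_K\le u\le1$. Indeed, ``$\le$'' is clear. Conversely, let $u_n\searrow1_K$, and let $\mu_n\in\MM_t$ maximize $\int u_n\dd\mu$. Every limit point $\mu$ of $(\mu_n)$ satisfies $\int u_k\dd\mu\ge\lim_n\int u_n\dd\mu_n$ for all $k$, and we may let $k\to\infty$. The argument for $G_t$ is the same.

\begin{lemma}\label{lem:super}
Let $u,f\ge0$ be bounded and Lipschitz continuous, and let
\[
 w(t,x):=\sup_X\E\Big[u(x+X_t)+\int_0^tf(x+X_s)\dd s\Big].
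\]
Then $w$ is bounded and uniformly continuous on $[0,T]\times\R^d$ for all $T>0$. For all $\la\in\La$, $t,h\ge0$, and all stopping times $\tau\le t$ of $Y^\la$,
\begin{align}
 w(t+h)&\ge S_\la(h)w(t)+\int_0^hS_\la(s)f\dd s,\label{super1}\\
 w(t,x)&\ge\E\,w\big(t-\tau,x+Y^\la_\tau\big).\label{super2}
\end{align}
\end{lemma}

\begin{proof}
Clearly, $w$ is bounded and Lipschitz in $x$, locally uniformly in $t$. Uniform continuity in $t$ follows from \eqref{dynkin} if $u\in{\rm C}^2_{\rm b}$, and in general by uniform approximation of $u$. To prove \eqref{super1}, divide a large ball into finitely many small cells. Use the index $\la$ up to time $h$, and continue with a switching process that is nearly optimal for one point of the cell containing $x+X_h$. This is again a switching process, and the error can be made arbitrarily small. By \eqref{super1}, $w(t-s,x+Y^\la_s)$, $0\le s\le t$, is a bounded right-continuous supermartingale, which gives \eqref{super2}.
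\end{proof}

We will use the following standard estimate for hitting probabilities.

\begin{lemma}\label{lem:hit}
Let $m\ne0$ be a finite measure on a compact set $K$, let $s>0$, and assume that $V:=\int_0^sp^\la_t*m\dd t$ is bounded. Then
\[
 \P\big(x+Y^\la_t\in K\text{ for some }t\in[0,s]\big)\ge V(x)/\sup V\qquad\text{for all }x\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $\ph_\ep$ be a mollifier supported in $B_\ep$, and let $T_\ep$ be the entrance time of $x+Y^\la$ into $K+B_\ep$. By the strong Markov property,
\[
 (V*\ph_\ep)(x)=\E\int_0^s(m*\ph_\ep)(x+Y^\la_t)\dd t\le\P(T_\ep\le s)\sup V.
\]
Now let $\ep\to0$, using the lower semicontinuity of $V$ and the quasi-left continuity of $Y^\la$.
\end{proof}

The Bessel kernels are the probability densities
\begin{equation}\label{bessel}
 g_\theta:=\frac1{\Gamma(\theta/2)}\int_0^\infty e^{-s}s^{\theta/2-1}h_s\dd s\qquad\text{for }\theta>0,
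\end{equation}
and $g_0$ is the unit mass at the origin. The Fourier transform of $g_\theta$ is $(1+|\xi|^2)^{-\theta/2}$, so that $g_\theta*g_\de=g_{\theta+\de}$. The kernel $g_\theta$ is radially decreasing and decays exponentially. It is unbounded if and only if $\theta\le d$, and comparable to $|x|^{\theta-d}$ on bounded sets if $\theta<d$. Splitting \eqref{bessel} at $s=\rho^2$, we find that
\begin{equation}\label{split}
 g_\theta\le2\Gamma(\de/2)\rho^{\theta-\de}g_\de+2\int_{\rho^2}^\infty e^{-s}s^{(\theta-d)/2-1}\dd s\qquad\text{for }0<\de\le\theta\text{ and }\rho>0.
\end{equation}
The capacity $\Cp_\theta(E)$ of a Borel set $E$ is the supremum of $m(E)$ over all measures $m$ with compact support in $E$ and $g_\theta*m\le1$ on $\R^d$. By Frostman's theorem (cf.\ \cite[Chapter 8]{Ma}), a nonempty Borel set $E$ satisfies
\begin{equation}\label{frostman}
 \Cp_\theta(E)=0\ \text{ if }\dim E<d-\theta,\qquad \Cp_\theta(E)>0\ \text{ if }\dim E>d-\theta.
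\end{equation}
The decomposition in the next lemma is known from the theory of relativistic stable processes, cf.\ Ryznar \cite{Ry}.

\begin{lemma}\label{lem:pi}
For every $\la\in(0,2]$, there is a probability measure $\pi_\la$ such that
\[
 A_\la v=\pi_\la*v-(1-\Delta)^{\la/2}v
\]
for all Schwartz functions $v$ and all smooth periodic functions $v$. For $\la<2$, it is dominated by the L\'evy measure of $Y^\la$, and $\pi_2=g_0$. Moreover, $\pi_\la*g_\be\le C(1+g_\be)$ with $C$ independent of $\la$.
\end{lemma}

\begin{proof}
The case $\la=2$ is trivial. For $\kappa\in(0,1)$ and $c_\kappa:=\kappa/\Gamma(1-\kappa)$, we have
\begin{equation}\label{bernstein}
 z^\kappa=c_\kappa\int_0^\infty(1-e^{-sz})s^{-1-\kappa}\dd s\qquad\text{for }z\ge0.
\end{equation}
Take $\kappa=\la/2$. Then $\pi_\la:=c_\kappa\int_0^\infty(1-e^{-s})s^{-1-\kappa}h_s\dd s$ has the Fourier transform $(1+|\xi|^2)^{\la/2}-|\xi|^\la$ and total mass $1$. Omitting the factor $1-e^{-s}$ gives the L\'evy measure.

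It remains to show that $h_s*g_\be\le C(1+g_\be)$ for all $s>0$. For $s\ge1$, we have $h_s\le1$. For $s\le1$, consider
\[
 \Gamma(\be/2)\,h_s*g_\be=\int_0^\infty e^{-r}r^{\be/2-1}h_{r+s}\dd r.
\]
For $r\ge s$, the weight $e^{-r}r^{\be/2-1}$ is at most $2e$ times its value at $r+s$, so this part of the integral is at most $Cg_\be$. By \eqref{mono}, the part $r\le s$ is at most
$Cs^{\be/2}h_{2s}\le C\int_{2s}^{3s}e^{-r}r^{\be/2-1}h_r\dd r\le Cg_\be$.
\end{proof}

\section{Capacity bounds}\label{sec:cap}

In this section, the dimension $d\ge1$ is arbitrary. We begin with the upper bounds. Let $q:=d-\be$ if $d>\be$, and $q:=1$ otherwise.

\begin{proposition}\label{prop:upper}
For every $T>0$, there is a constant $C$ such that, for all $t\in(0,T]$, $\mu\in\MM_t$ and $\nu\in\OO_t$,
\[
 g_\be*\mu\le Ct^{-q/\al}\ \text{ on }\R^d\qquad\text{and}\qquad g_\ga*\nu\le C(1+g_\be)\ \text{ on }\R^d\setminus\{0\}.
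\]
\end{proposition}

\begin{proof}
Let $\ph\in{\rm C}_c^\infty$ be a probability density and $X$ a switching process. No constant below depends on $\ph$ or $X$. Put $v_\theta:=g_\theta*\ph$ and $v:=v_\be+v_{\be+\ga/2}$. By Lemma \ref{lem:pi},
\[
 A_\la v\le C(1+v)-v_{\be-\la}-v_{\be-\la+\ga/2}\qquad\text{for all }\la\in\La.
\]
Since $0\le\be-\la\le\ga$, one of the last two subscripts lies in $[\ga/2,\ga]$. Therefore, \eqref{split} with $\rho=1$ shows that $A_\la v+cv_\ga\le C(1+v)$, uniformly in $\la$. It also shows that $v\le C(1+v_\be)$. Let $F(t):=\E\,v_\be(X_t)$. By \eqref{dynkin} and Gronwall's lemma,
\begin{equation}\label{gronwall}
 F(t)+\E\int_s^tv_\ga(X_r)\dd r\le C\big(1+F(s)\big)\qquad\text{for }0\le s\le t\le T.
\end{equation}
Again by \eqref{split}, $v_\be\le C\rho^\al v_\ga+C\rho^{-q}$ for $\rho\in(0,1]$. We average \eqref{gronwall} over $s\in[t/2,t]$ and then use it once more with $s=t/2$. This gives
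\[
 F(t)\le C+\frac Ct\int_{t/2}^tF(s)\dd s\le C\rho^{-q}+\frac{C\rho^\al}t\big(1+F(t/2)\big).
\]
Choose $\rho^\al=\eta t$, where $\eta\le1/T$ is so small that $C\eta\le2^{-1-q/\al}$. Then
\[
 t^{q/\al}F(t)\le C+\tfrac12(t/2)^{q/\al}F(t/2)\qquad\text{for all }t\in(0,T].
\]
Since $F$ is bounded, it follows that $F(t)\le Ct^{-q/\al}$. This bound and \eqref{gronwall} with $s=0$ pass to weak limits, so that
\[
 \int v_\be\dd\mu\le Ct^{-q/\al}\qquad\text{and}\qquad\int v_\ga\dd\nu\le C\big(1+v_\be(0)\big).
\]
Finally, let the support of $\ph$ shrink to a given point, and apply Fatou's lemma.
\end{proof}

For the lower bounds, we test \eqref{super1} against a flow of measures. One part of the mass sits near a given set and uses the index $\al$. The other part uses the index $\be$ and replaces what the first part loses.

\begin{proposition}\label{prop:lower}
For all $t,R>0$, there is a constant $c$ such that $Q_t(K)\ge c\Cp_\ga(K)$ and $G_t(K)\ge c\Cp_\ga(K)$ for all compact $K\subset B_R$.
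\end{proposition}

\begin{proof}
We prove the claim with $2t$ in place of $t$. Let $\om(x):=(1+|x|^2)^{-(d+\al)/2}$. Then $|D^2\om|\le C\om$ and $\om*\om\le C\om$. For $\be<2$, the L\'evy density of $Y^\be$ is at most $C\om$ outside $B_1$. Hence,
\begin{equation}\label{omega}
 |A_\be\om|+\pi_\be*\om\le C\om.
\end{equation}
Let $m$ be a measure on $K$ with $g_\ga*m\le1$. Then $m(K)\le C$ and $g_\be*m=g_\al*g_\ga*m\le1$. Let $\psi:=m*\ph$ with a mollifier $\ph$ supported in $B_1$. By the exponential decay of the kernels,
\begin{equation}\label{psi}
 g_\ga*\psi+g_\be*\psi\le C\om.
\end{equation}
For $s\in[0,t]$, we define
\[
 \rho_\al(s):=s\psi,\qquad \rho_\be(s):=M\om-s\,g_\ga*\psi-g_\be*\psi,\qquad\rho:=\rho_\al+\rho_\be.
\]
Here, $M$ is independent of $m$ and $\ph$ and so large that $\rho_\be\ge\om$. By Lemma \ref{lem:pi},
\[
 A_\al\psi-A_\be(g_\ga*\psi)=\pi_\al*\psi-\pi_\be*g_\ga*\psi,\qquad -A_\be(g_\be*\psi)=\psi-\pi_\be*g_\be*\psi.
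\]
Since $\partial_s\rho\le\psi$, it follows from \eqref{omega} and \eqref{psi} that
\begin{equation}\label{flow}
 A_\al\rho_\al+A_\be\rho_\be-\partial_s\rho\ge-C\om.
\end{equation}

Let $u,f,w$ be as in Lemma \ref{lem:super}, and put $\Phi(s):=\int w(t-s)\rho(s)\dd x$. By \eqref{flow} and $\rho\ge\om$,
\[
 S_\al(h)\rho_\al(s)+S_\be(h)\rho_\be(s)\ge(1-Ch)\rho(s+h)+o(h)\qquad\text{as }h\searrow0,
\]
where the error is taken in $L^1$. We estimate $w(t-s)$ from below by \eqref{super1}, integrate against $\rho_\la(s)$, and sum over $\la\in\{\al,\be\}$. Since $S_\la(h)$ is symmetric, we obtain that
\[
 \Phi(s)\ge(1-Ch)\Phi(s+h)+hs\int f\psi\dd x+o(h).
\]
Thus, the upper right derivative of the continuous function $e^{-Cs}\Phi(s)$ is at most $-se^{-Cs}\int f\psi\dd x$. As $\Phi(t)\ge t\int u\psi\dd x$, we conclude that
\[
 M\int w(t)\om\dd x\ge\Phi(0)\ge c\int(u+f)\psi\dd x.
\]
Since $\al<2$, we have $p^\al_t\ge c\om$, and \eqref{super1} gives $w(2t,0)\ge c\int w(t)\om\dd x$. Removing the mollification, we arrive at $w(2t,0)\ge c\int(u+f)\dd m$. Taking $f=0$ or $u=0$, respectively, the claims follow from \eqref{rep} and \eqref{compact}.
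\end{proof}

\begin{theorem}\label{thm:cap}
Let $t>0$ and $R>1$. With constants depending on $t$ and $R$, the following holds for Borel sets $E\subset\R^d$.
\begin{enumerate}
\item[a)] If $E\subset B_R$, then $c\Cp_{\be-\al}(E)\le Q_t(E)\le C\Cp_\be(E)$.
\item[b)] If $E\subset B_R\setminus B_{1/R}$, then $G_t(E)\asymp\Cp_{\be-\al}(E)$.
\item[c)] In general, $G_t(E)=0$ if and only if $\Cp_{\be-\al}(E)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
All set functions involved are inner regular, so we may assume that $E$ is compact. The lower bounds and the ``only if'' part of c) follow from Proposition \ref{prop:lower}. Let $\mu\in\MM_t$ and $\nu\in\OO_t$. By Proposition \ref{prop:upper}, $g_\be*(\mu|_E)\le C$, which proves a). In the situation of b), the same proposition bounds $g_\ga*(\nu|_E)$ outside $B_{1/(2R)}$. On this ball, the potential is bounded because $\nu$ has mass $t$ and the distance to $E$ is at least $1/(2R)$. This proves b).

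Now let $\Cp_\ga(E)=0$. Then $\nu(E\setminus\{0\})=0$ by b). If $0\in E$, then $g_\ga$ is unbounded, and \eqref{split} shows that $(1+g_\be(y))/g_\ga(y)\to0$ as $y\to0$. Since $\nu(\{0\})g_\ga(y)\le C(1+g_\be(y))$ for $y\neq0$, it follows that $\nu(\{0\})=0$.
\end{proof}

\section{The concentration function}\label{sec:conc}

The barriers in this section combine the heat kernel of one index with the potential kernel of another. For $0<\theta<d$, let $I_\theta=c_{d,\theta}|\cdot|^{\theta-d}$ be the Riesz kernel with Fourier transform $|\xi|^{-\theta}$. Given $a\in\La$, we write
\[
 W_\theta(t):=I_\theta*p^a_t,\qquad W_0(t):=p^a_t,\qquad\varrho=\varrho(t,x):=t^{1/a}+|x|.
\]
The Fourier transform of $W_\theta(t)$ is $|\xi|^{-\theta}e^{-t|\xi|^a}$. Hence, $W_\theta$ is smooth and, on compact time intervals in $(0,\infty)$, bounded together with its derivatives. Moreover,
\begin{equation}\label{W1}
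 \partial_tW_\theta=A_aW_\theta\qquad\text{and}\qquad A_\la W_\theta=-W_{\theta-\la}\quad\text{for }\la\le\theta.
\end{equation}
By \eqref{hk} and scaling, for fixed $\theta\in(0,d)$,
\begin{equation}\label{W2}
 W_\theta\asymp\varrho^{\theta-d}\qquad\text{and}\qquad|\partial_tW_\theta|\le Ct^{-1}\varrho^{\theta-d}.
\end{equation}

\begin{lemma}\label{lem:supersol}
Assume that $d>\be'$, and let $a=\be$. Then there are $c_1>0$ and $t_0\ge1$ such that $V(t):=W_{\be'}(c_1t)$ satisfies $\partial_tV\ge A_\la V$ for all $\la\in\La$ and $t\ge t_0$.
\end{lemma}

\begin{proof}
Write $p=p^\be$ and $c_0:=2^{-d/\be}$. For $0<\de\le\be'$ and $t\ge1$, it follows from \eqref{mono} that
\[
 W_\de(t)=\frac1{\Gamma(\de/\be)}\int_0^\infty s^{\de/\be-1}p_{t+s}\dd s\ge\frac{c_0\,p_t}{\Gamma(\de/\be)}\int_0^1s^{\de/\be-1}\dd s\ge c_0p_t.
\]
This is also true for $\de=0$. By \eqref{W1}, $A_\la W_{\be'}(t)\le-c_0p_t$ for all $\la\le\be'$ and $t\ge1$.

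If $\be'=\be$, then $\partial_tW_{\be'}=-p_t$, and we may take $c_1=c_0$ and $t_0=1/c_0$. If $\be'<\be$, we take $c_1=1$. Then equality holds for $\la=\be$. With $\kappa:=1-\be'/\be$, we infer from \eqref{bernstein} and \eqref{mono} that
\[
 \partial_tW_{\be'}=-(-A_\be)^\kappa p_t=c_\kappa\int_0^\infty(p_{t+s}-p_t)s^{-1-\kappa}\dd s\ge-Ct^{-\kappa}p_t.
\]
For large $t$, this is at least $-c_0p_t$, which covers all other $\la\in\La$.
\end{proof}

A single subsolution serves for both small and large times. Let $a,b\in\La$ with $a\ne b$ and $b<d$. Put $J:=(0,1]$ if $a<b$, and $J:=[1,\infty)$ if $a>b$. On the time scales in $J$, the index $a$ is the slow one and $b$ is the fast one. Let
\[
 \zeta:=\tfrac12\big(\tfrac1a+\tfrac1b\big)\qquad\text{and}\qquad\tau=\tau(t):=t^{1/a-\zeta}=t^{\zeta-1/b}.
\]
Then $\tau(t)\to0$ as $|\log t|\to\infty$ within $J$. In the next proof, an error term is absorbed by a time factor with an integrable rate, as in \cite[Lemma 3.4]{AZ}.

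\begin{lemma}\label{lem:subsol}
There are $\tau_0>0$ and a smooth function $z$ on $J\times\R^d$, bounded together with its derivatives on compact time intervals, with the following properties at all times $t\in J$ with $\tau(t)\le\tau_0$.
\begin{enumerate}
\item[(i)] $z\le C\varrho^{b-d}$ on $\R^d$, and $z\ge ct^{(b-d)/a}$ for $|x|\le t^{1/a}$.
\item[(ii)] Wherever $z>0$, we have $\varrho^b\le t/2$ and $\partial_tz\le\max\{A_az,A_bz\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\de\in(0,d-b)$, and then $\ep>0$ with
\begin{equation}\label{eps}
 2\ep<\min\big\{b,\,a(1-2\ep/\de)\big\}.
\end{equation}
Let $k$ solve $k'=-\tau^\ep k/t$ with $k(1)=1$. Since $\int_J\tau^\ep t^{-1}\dd t<\infty$, we have $k\asymp1$ on $J$. Define
\[
 z:=k(t)\big(W_b-t^{-\zeta\de}W_{b+\de}\big)\qquad\text{and}\qquad y:=\varrho\,t^{-\zeta}.
\]
Note that $\varrho^b/t=(\tau y)^b$ and $t/\varrho^a=(\tau/y)^a$. By \eqref{W2}, $W_b\asymp\varrho^{b-d}$ and $t^{-\zeta\de}W_{b+\de}\asymp y^\de\varrho^{b-d}$. Hence, $z>0$ implies $y\le C$, and $z\asymp\varrho^{b-d}$ if $y$ is small. Since $y\le2\tau$ for $|x|\le t^{1/a}$, this proves (i) and the first claim in (ii) for small $\tau$.

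Now consider a point with $z>0$. If $y^\de\le\tau^{2\ep}$, then, by \eqref{W1}, for small $\tau$,
\[
 \partial_tz-A_az=-\frac{\tau^\ep}tz+\frac{k\zeta\de}t\,t^{-\zeta\de}W_{b+\de}\le\frac kt\varrho^{b-d}\big(-c\tau^\ep+C\tau^{2\ep}\big)\le0.
\]
Otherwise, $\tau^{2\ep}\le y^\de\le C$. In this case, \eqref{hk}, \eqref{W1} and \eqref{W2} give
\begin{align*}
 A_bz&=k\big(t^{-\zeta\de}W_\de-p^a_t\big)\ge k\varrho^{-d}\big(cy^\de-C(\tau/y)^a\big)\ge k\varrho^{-d}\big(c\tau^{2\ep}-C\tau^{a(1-2\ep/\de)}\big),\\
 \partial_tz&\le Ckt^{-1}\varrho^{b-d}\le Ck\varrho^{-d}\tau^b.
\end{align*}
By \eqref{eps}, it follows that $\partial_tz\le A_bz$ for small $\tau$.
\end{proof}

\begin{theorem}\label{thm:conc}\
\begin{enumerate}
\item[a)] If $d>\be$, then $Q_t(B_r)\asymp(rt^{-1/\al})^{d-\be}$ for $0<r^\al\le t\le1$.
\item[b)] If $d>\be'$, then, for every $\la\in\La\setminus\{\be\}$, there is $c_\la>0$ such that
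\[
 c_\la\big(rt^{-1/\be}\big)^{d-\la}\le Q_t(B_r)\le C\big(rt^{-1/\be}\big)^{d-\be'}\qquad\text{for }1\le r^\be\le t.
\]
If $\be'<\be$, the choice $\la=\be'$ gives matching bounds.
\item[c)] Let $d>\be'$, and let $u\ge0$ be continuous with compact support, $u\ne0$. Then $\|\SS(t)u\|_\infty=t^{-(d-\be')/\be+o(1)}$ as $t\to\infty$. If $\be'<\be$, then $\|\SS(t)u\|_\infty\asymp t^{-(d-\be')/\be}$ for $t\ge2$, with constants depending on $u$.
\end{enumerate}
The upper bounds in {\rm a)} and {\rm b)} hold for balls with an arbitrary centre.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\mu\in\MM_t$ and $x\in\R^d$. In a), we have $\mu(B_r(x))\le Cr^{d-\be}(g_\be*\mu)(x)$, and Proposition \ref{prop:upper} applies. In b), let $s:=t_0r^\be$. By Lemma \ref{lem:supersol}, \eqref{dynkin} and \eqref{W2},
\[
 \int V(s,y-x)\,\mu({\rm d}y)\le V(s+t,-x)\le Ct^{(\be'-d)/\be}.
\]
It remains to note that $V(s,\cdot)\ge cr^{\be'-d}$ on $B_r$.

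\emph{Lower bounds.} Take $(a,b)=(\al,\be)$ in a), and $(a,b)=(\be,\la)$ in b). In both cases, $r^a$ and $t$ belong to $J$, and $r^a\le t$. Let $u$ be Lipschitz with $1_{B_r}\le u\le1$, and let $w(s):=\SS(s)u$. By \eqref{compact}, it suffices to show that
\begin{equation}\label{goal}
 w(t,0)\ge c\big(rt^{-1/a}\big)^{d-b}
\end{equation}
with $c$ independent of $u$. Fix $L\ge2$ such that $\tau\le\tau_0$ on $J\setminus(1/L,L)$. If $t\le L^2r^a$, then \eqref{goal} follows from $w(t)\ge S_a(t)1_{B_r}$. Otherwise, let $t_1:=Lr^a$ and $t_2:=t/L$. Then Lemma \ref{lem:subsol} applies on $[t_1,t_2]$.

We first compare $w$ and $z$ at time $t_1$. Let $z(t_1,x)>0$ and $\varrho=\varrho(t_1,x)$. Then $r+|x|\le\varrho$ and $\varrho^b\le t_1/2$. The function $\int_0^{t_1/2}p^b_s*1_{B_r}\dd s$ is bounded by $I_b*1_{B_r}\le Cr^b$. Integrating only over $[\varrho^b/2,\varrho^b]$, we see that its value at $x$ is at least $cr^d\varrho^{b-d}$. By Lemma \ref{lem:hit}, $x+Y^b$ enters $B_r$ by time $t_1/2$ with probability at least $c(r/\varrho)^{d-b}$. Moreover, $w(s)\ge S_a(s)1_{B_r}\ge c$ on $B_r$ for $s\in[t_1/2,t_1]$. Hence, by \eqref{super2}, $w(t_1,x)\ge c(r/\varrho)^{d-b}$. For a suitable constant $c$, the function $\tilde z:=cr^{d-b}z$ therefore satisfies $\tilde z(t_1)\le w(t_1)$ on $\R^d$.

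We claim that $\tilde z\le w$ on $[t_1,t_2]\times\R^d$. Suppose not. The set $\{z>0\}$ is bounded in this strip, and $w\ge0$. So, for small $\eta>0$, the function $\tilde z-w-\eta(s-t_1)$ attains a positive maximum at some point $(s,x)$, where $s>t_1$ and $z(s,x)>0$. By maximality and \eqref{super1},
\[
 \tilde z(s,x)\ge\big(S_{\ell}(h)\tilde z(s-h)\big)(x)+\eta h\qquad\text{for }\ell\in\{a,b\}\text{ and small }h>0.
\]
Letting $h\to0$, we get $\partial_t\tilde z\ge\max\{A_a\tilde z,A_b\tilde z\}+\eta$ at $(s,x)$. This contradicts Lemma \ref{lem:subsol} (ii).

By Lemma \ref{lem:subsol} (i), it follows that $w(t_2,x)\ge c(rt^{-1/a})^{d-b}$ for $|x|\le t_2^{1/a}$. Now, $w(t)\ge S_a(t-t_2)w(t_2)$ and $t=Lt_2$ yield \eqref{goal}.

\emph{Part} c). If $u$ is supported in $B_r$, then $\|\SS(t)u\|_\infty\le\|u\|_\infty\sup_xQ_t(B_r(x))$. On the other hand, $\SS(1)u\ge S_\be(1)u\ge c$ on $B_1$, so that $(\SS(t)u)(0)\ge cQ_{t-1}(B_1)$. The claims thus follow from b), where we let $\la\nearrow\be'$ if $\be'=\be$.
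\end{proof}

\section{Null sets}\label{sec:null}

Theorem \ref{thm:cap} a) places $Q_t$ between two capacities of different orders. We now show that, for $d>\be$, neither order can be improved. A nonempty compact set $K\subset\R^d$ is \emph{Ahlfors regular of dimension} $\si\in[0,d]$ if it carries a measure $m$ with $m(B_r(x))\asymp r^\si$ for all $x\in K$ and $r\in(0,1]$. In this case, $\dim K=\si$. Points, products of self-similar Cantor sets, and cubes provide examples for all $\si\in[0,d]$.

\begin{proposition}\label{prop:regular}
Let $K$ be Ahlfors regular of dimension $\si>d-\be$. Then $Q_t(K)>0$ for all $t>0$.
\end{proposition}

\begin{proof}
Let $D(x):=\dist(x,K)$, and let $T_x$ be the entrance time of $x+Y^\be$ into $K$. Summing \eqref{hk} over dyadic annuli gives $p^\be_s*m\le Cs^{(\si-d)/\be}$, which is integrable at $s=0$. If $D(x)\le\rho\le1$ and $s\in[\rho^\be/2,\rho^\be]$, then $(p^\be_s*m)(x)\ge c\rho^{\si-d}$. By Lemma \ref{lem:hit}, there is $c_0\in(0,1]$ with
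\begin{equation}\label{fat}
 \P(T_x\le\rho^\be)\ge c_0\qquad\text{whenever }D(x)\le\rho\le1.
\end{equation}

Choose $\eta\in(0,\al)$ so small that $\E(1+|Y^\be_1|)^\eta\le1+c_0/2$. Let $H(x):=\E(T_x\wedge1)^{\eta/\be}$. For $\ep>0$, the number $M:=\sup H/(D+\ep)^\eta$ is finite. Put $\rho:=D(x)+\ep$. If $\rho\le1$, the Markov property at time $\rho^\be$, scaling and \eqref{fat} show that
\[
 H(x)\le\rho^\eta+M\,\E\Big[\big(\rho+|Y^\be_{\rho^\be}|\big)^\eta\,1_{\{T_x>\rho^\be\}}\Big]\le\rho^\eta\big(1+(1-c_0/2)M\big).
\]
If $\rho>1$, the same bound follows from $H\le1$. Hence, $M\le2/c_0$. Letting $\ep\to0$ and using Markov's inequality, we obtain that
\begin{equation}\label{tail}
 \P(T_x>s)\le Cs^{-\eta/\be}D(x)^\eta\qquad\text{for }x\in\R^d\text{ and }s\in(0,1].
\end{equation}

Now let $u$ be Lipschitz with $1_K\le u\le1$, let $w(s):=\SS(s)u$, and put
\[
 \ell(s):=\sup\big\{1-w(s',x):0\le s'\le s,\ x\in K\big\}.
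\]
By \eqref{super2},
\begin{equation}\label{return}
 w(s,y)\ge\big(1-\ell(s)\big)\P(T_y\le s)\qquad\text{for all }y\in\R^d.
\end{equation}
Let $x\in K$ and $s\le1$. We combine $w(s)\ge S_\al(s/2)w(s/2)$ with \eqref{return} and \eqref{tail} at time $s/2$. This gives
\[
 1-w(s,x)\le\ell(s/2)+Cs^{-\eta/\be}\,\E|Y^\al_{s/2}|^\eta\le\ell(s/2)+Cs^\de,\qquad\de:=\frac\eta\al-\frac\eta\be>0.
\]
Thus, $\ell(s)\le\ell(s/2)+Cs^\de$. Since $\ell(s)\to0$ as $s\to0$ by the continuity of $w$, iteration yields $\ell(s)\le Cs^\de$, where $C$ does not depend on $u$.

Fix $s\le\min\{1,t/2\}$ with $Cs^\de\le1/2$. By \eqref{fat} and \eqref{return}, $w(s)\ge c_0/2$ on $\{D\le s^{1/\be}\}$. Therefore, $w(t,0)\ge(S_\be(t-s)w(s))(0)$ has a positive lower bound that does not depend on $u$. The claim follows from \eqref{compact}.
\end{proof}

The previous proof returns to $K$ on every scale. Our null set is built from widely separated small balls, which do not allow this. For $R\in(0,1]$ and $r>0$, let
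\[
 D(x):=\dist(x,R\Z^d),\qquad E_r=E_{r,R}:=\{D<r\},\qquad\ep(r):=r^\al+r^{d-\ga}R^{-d}.
\]
The constants in the next two lemmas depend only on $d$ and $\La$.

\begin{lemma}\label{lem:periodic}
Let $d>\be$ and $0<r\le R$. Then there is a smooth periodic function $v_r$ with
\[
 v_r\asymp\Big(\frac r{r+D}\Big)^{d-\be}\qquad\text{and}\qquad r^\al A_\la v_r\le C\ep(r)-c1_{E_r}\quad\text{for all }\la\in\La.
\]
\end{lemma}

\begin{proof}
Let $z_x\in R\Z^d$ be a lattice point nearest to $x$. Then
\[
 \Big|\sum_{z\in R\Z^d}h_s(x-z)-R^{-d}-h_s(x-z_x)\Big|\le C\min\{R^{-d},s^{-d/2}\}.
\]
For $s\le R^2$, this follows from \eqref{hk}, because all other lattice points have distance at least $R/2$ from $x$. For $s\ge R^2$, it follows from Poisson summation. Inserting this into \eqref{bessel} and using $d>\be$, we get
\[
 \Big|\sum_zg_\be(x-z)-R^{-d}-g_\be(x-z_x)\Big|\le C_0R^{\be-d}\qquad\text{for }x\notin R\Z^d.
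\]
Since $D\le\sqrt dR$, the function $U:=\sum_zg_\be(\cdot-z)-R^{-d}+C_0R^{\be-d}$ satisfies $U\asymp D^{\be-d}$.

Fix a smooth probability density $\ph$ that is supported in $B_3$ and positive on $B_2$. Let $\ph_r:=r^{-d}\ph(\cdot/r)$ and $v_r:=r^{d-\be}U*\ph_r$. Since $r\le R$, we have $D^{\be-d}*\ph_r\asymp(r+D)^{\be-d}$, which is the first claim.

Let $\psi:=r^{d-\be}\sum_z\ph_r(\cdot-z)$. Then $v_r$ and $g_\be*\psi$ differ by a constant, and $g_\be*\psi\le C+r^{d-\be}R^{-d}\le Cr^{-\al}\ep(r)$. By Lemma \ref{lem:pi},
\[
 A_\la v_r\le Cr^{-\al}\ep(r)-g_{\be-\la}*\psi.
\]
Restricting \eqref{bessel} to $s\le r^2$ shows that $g_\de$ has mass at least $cr^\de$ on $B_r$, uniformly in $\de\in[0,\ga]$. As $\psi\ge cr^{-\be}$ on $E_{2r}$, it follows that $g_{\be-\la}*\psi\ge cr^{-\la}\ge cr^{-\al}$ on $E_r$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $d>\be$, $L\ge1$, $Lr\le R$, and $L^{1+\al}r^\al\le t$. Then
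\[
 Q_t(E_r)\le C\big(L^{\be-d}+L^{-1}+L^{d+1}\ep(r)\big).
\]
\end{lemma}

\begin{proof}
Let $X$ be a switching process and $h:=L^{1+\al}r^\al$. For $s\in[t-h,t]$, Lemma \ref{lem:periodic} and \eqref{dynkin} give
\begin{align*}
 \P(X_t\in E_r)\le C\,\E\,v_r(X_t)&\le C\,\E\,v_r(X_s)+CL^{1+\al}\ep(r)\\
 &\le C\big(L^{\be-d}+\P(X_s\in E_{Lr})+L^{1+\al}\ep(r)\big).
\end{align*}
Applying \eqref{dynkin} to $v_{Lr}$ on $[t-h,t]$, and using $0\le v_{Lr}\le C$, we find that
\[
 \frac1h\int_{t-h}^t\P(X_s\in E_{Lr})\dd s\le\frac{C(Lr)^\al}h+C\ep(Lr)\le CL^{-1}+CL^d\ep(r).
\]
Averaging the first estimate over $s$ proves the bound for $\P(X_t\in E_r)$, since $\al<d$. It passes to weak limits because $E_r$ is open.
\end{proof}

We need the following case of the mass transference principle of Beresnevich and Velani \cite[Theorem 2]{BV}. Let $0<\si<d$, and let $B_{\rho_i}(x_i)$ be balls in $\R^d$ with $\rho_i\to0$. If Lebesgue almost every point lies in infinitely many of the balls with centre $x_i$ and radius $\rho_i^{\si/d}$, then $\limsup_iB_{\rho_i}(x_i)$ has infinite $\si$-dimensional Hausdorff measure.

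\begin{theorem}\label{thm:null}
Let $t>0$, and let $E\subset\R^d$ be a nonempty Borel set.
\begin{enumerate}
\item[a)] If $\dim E<d-\be$, then $Q_t(E)=0$. If $E$ contains an Ahlfors regular set of dimension $\si>d-\be$, then $Q_t(E)>0$.
\item[b)] If $\dim E>d-\be+\al$, then $Q_t(E)>0$.
\item[c)] If $d>\be$, there is a dense $G_\de$-set $N$ with $\dim N=d-\be+\al$ and $Q_s(N)=0$ for all $s>0$.
\end{enumerate}
In particular, \eqref{intro3} holds if $d>\be$.
\end{theorem}

\begin{proof}
Parts a) and b) follow from Theorem \ref{thm:cap} a), \eqref{frostman} and Proposition \ref{prop:regular}. For c), fix $j$ with $j\min\{1,d-\be\}\ge2$, and define
\[
 R_n:=2^{-n},\qquad L_n:=n^j,\qquad r_n:=\big(R_n^dL_n^{-d-2}\big)^{1/(d-\ga)},\qquad N:=\limsup_{n\to\infty}E_{r_n,R_n}.
\]
This is a $G_\de$-set that contains all dyadic points. Let $s>0$. Since $d/(d-\ga)>1$, the ratio $r_n/R_n$ decays exponentially. Hence, Lemma \ref{lem:small} applies for large $n$ and gives
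\[
 Q_s(E_{r_n,R_n})\le C\big(n^{-2}+L_n^{d+1}r_n^\al\big).
\]
The right-hand side is summable. By the Borel--Cantelli lemma, $\mu(N)=0$ for all $\mu\in\MM_s$. Thus, $Q_s(N)=0$, and $\dim N\le d-\ga$ by b).

Finally, let $0<\si<d-\ga$, and consider the balls $B_{r_n/2}(z)$ with $n\ge1$ and $z\in R_n\Z^d\cap B_n$. Since $r_n^{\si/d}/R_n\to\infty$, every point of $\R^d$ lies in infinitely many of the enlarged balls. The mass transference principle shows that $\dim N\ge\si$.
\end{proof}

\begin{remark}
For $d>\be$, no Hausdorff measure $\HH^\phi$ has the same null sets as $Q_t$, whatever the gauge function $\phi$. Indeed, let $K$ be Ahlfors regular of dimension $\si\in(d-\be,d-\ga)$. Then $K$ is covered by $Cr^{-\si}$ sets of diameter $r$. So $\HH^\phi(K)>0$ forces $\phi(r)\ge cr^\si$ for small $r$, and hence $\HH^\phi(N)=\infty$. But $Q_t(K)>0$ and $Q_t(N)=0$.
\end{remark}

\section{Examples}\label{sec:ex}

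\begin{example}[Brownian motion or Cauchy process]
Let $d=3$ and $\La=\{1,2\}$. The two heat kernels decay like $t^{-3}$ and $t^{-3/2}$, and both give mass of order $r^3$ to a small ball $B_r$ at time $1$. By Theorem \ref{thm:conc}, the envelope decays like $t^{-1}$, and $Q_1(B_r)\asymp r$. By Proposition \ref{prop:regular}, a planar disc $K$ satisfies $Q_t(K)>0$ at every fixed time $t>0$. On the other hand, a set of finite area in $\R^3$ has $\Cp_1(K)=0$ (cf.\ \cite[Theorem 8.7]{Ma}), so that $G_t(K)=0$ by Theorem \ref{thm:cap}. The process can thus be in the disc at any prescribed time, but it cannot spend a positive amount of time there.
\end{example}

\begin{example}[Atoms]
A point is Ahlfors regular of dimension $0$, and it has positive capacity of order $\theta$ if and only if $\theta>d$. By Theorem \ref{thm:cap} and Proposition \ref{prop:regular}, for all $x\in\R^d$ and $t>0$,
\begin{align*}
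 Q_t(\{x\})>0&\iff d=1\text{ and }\be>1,\\
 G_t(\{x\})>0&\iff d=1\text{ and }\be-\al>1.
\end{align*}
In particular, if $d=1$ and $\be>1$, the empty set is the only null set of the $\La$-stable law.
\end{example}

\begin{example}[An interval and its end points]
Let $d>\be$. The index sets $\{\al,\be\}$ and $[\al,\be]$ lead to the same small ball estimate \eqref{intro1}, the same thresholds \eqref{intro3}, and the same null sets for $G_t$. Their envelopes, however, decay with the different exponents $(d-\al)/\be$ and $(d-\be)/\be$, by Theorem \ref{thm:conc} c). As $\al\nearrow\be$, both exponents tend to $d/\be-1$, and not to the exponent $d/\be$ of the $\be$-stable semigroup.
\end{example}

\begin{thebibliography}{99}

\bibitem{Al} K.~S. Alexander, \emph{Controlled random walk with a target site}, Electron. Commun. Probab. \textbf{18} (2013); arXiv:1303.3655.

\bibitem{AT} S.~N. Armstrong and M.~Trokhimtchouk, \emph{Long-time asymptotics for fully nonlinear homogeneous parabolic equations}, Calc. Var. Partial Differential Equations \textbf{38} (2010), 521--540.

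\bibitem{AZ} S.~N. Armstrong and O.~Zeitouni, \emph{Local asymptotics for controlled martingales}, Ann. Appl. Probab. \textbf{26} (2016), 1467--1494.

\bibitem{BS} G.~I. Barenblatt and G.~I. Sivashinskii, \emph{Self-similar solutions of the second kind in nonlinear filtration}, J. Appl. Math. Mech. \textbf{33} (1969), 836--845.

\bibitem{Ba} R.~F. Bass, \emph{Local times for a class of purely discontinuous martingales}, Z. Wahrsch. Verw. Gebiete \textbf{67} (1984), 433--459.

\bibitem{BV} V.~Beresnevich and S.~Velani, \emph{A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures}, Ann. of Math. (2) \textbf{164} (2006), 971--992.

\bibitem{BG} R.~M. Blumenthal and R.~K. Getoor, \emph{Some theorems on stable processes}, Trans. Amer. Math. Soc. \textbf{95} (1960), 263--273.

\bibitem{DKN} R.~Denk, M.~Kupper, and M.~Nendel, \emph{A semigroup approach to nonlinear L\'evy processes}, Stochastic Process. Appl. \textbf{130} (2020), 1616--1642.

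\bibitem{FK} E.~B. Fabes and C.~E. Kenig, \emph{Examples of singular parabolic measures and singular transition probability densities}, Duke Math. J. \textbf{48} (1981), 845--856.

\bibitem{GPZ} O.~Gurel-Gurevich, Y.~Peres, and O.~Zeitouni, \emph{Localization for controlled random walks and martingales}, Electron. Commun. Probab. \textbf{19} (2014); arXiv:1309.4512.

\bibitem{Ma} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{NR} M.~Nendel and M.~R\"ockner, \emph{Upper envelopes of families of Feller semigroups and viscosity solutions to a class of nonlinear Cauchy problems}, SIAM J. Control Optim. \textbf{59} (2021); arXiv:1906.04430.

\bibitem{NN} A.~Neufeld and M.~Nutz, \emph{Nonlinear L\'evy processes and their characteristics}, Trans. Amer. Math. Soc. \textbf{369} (2017), 69--95.

\bibitem{Ry} M.~Ryznar, \emph{Estimates of Green function for relativistic $\al$-stable process}, Potential Anal. \textbf{17} (2002), 1--23.

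\bibitem{ABP} \emph{On the Aleksandrov--Bakelman--Pucci estimate for non-local operators}, preprint, arXiv:2612.49074.

\end{thebibliography}

\end{document}
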